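\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}

\title{A Simple Proof of the Sample Complexity of PAC Best-$k$ Items Selection from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ren, Liu, and Shroff. Under strong stochastic transitivity and the stochastic triangle inequality, selecting the best $k$ of $n$ items with tolerance $\epsilon$ and confidence $1-\delta$ takes $\Theta(n\epsilon^{-2}\log(k/\delta))$ noisy comparisons in expectation. The original upper bound places a three-way test inside a variant of Quick Select, and that variant inside a tournament. We show that ordinary Quick Select with majority votes is already optimal, provided the votes get longer as the recursion gets deeper. The reason is that only $O(k)$ of the votes against a random pivot matter on average. The original lower bound is imported from two theorems on multi-armed bandits. We prove it directly, by moving one item in a random ranking.
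\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In \emph{best-$k$ items selection}, a learner must pick the $k$ most preferred of $n$ items by comparing them two at a time. The outcomes are noisy, and each pair may be chosen in the light of earlier outcomes. Since nearly tied items are expensive to separate, the \emph{probably approximately correct (PAC)} version of the problem forgives mistakes of size $\epsilon$ and allows failure with probability $\delta$.

The main theorem of \citet{RLS20}, formed by their Theorems~2 and~5, says that the sample complexity of this problem is $\Theta(n\epsilon^{-2}\log(k/\delta))$. In both directions the difficulty is the $k$ inside the logarithm. An algorithm that makes every one of its decisions reliable pays $\log(n/\delta)$, while a lower bound that contrasts two fixed instances at a time yields $\log(1/\delta)$. This paper obtains the $k$, in each direction, from one averaging argument.

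\subsection{Problem Formulation and Notations}

We use the model of \citet{RLS20}. The items form the set $[n]=\{1,\dots,n\}$. Item $i$ wins a comparison with item $j$ with an unknown probability $p_{i,j}=1-p_{j,i}$, independently of all other comparisons. Put $p_{i,i}=1/2$ and $\Delta_{i,j}=|p_{i,j}-1/2|$. Logarithms are natural, and $a\land b=\min\{a,b\}$. There are two structural assumptions.

A1) Strong stochastic transitivity (SST). The items have a strict total order $\succ$, read ``better than''. If $i\succ j$ then $p_{i,j}>1/2$, and if $i\succ j\succ l$ then $p_{i,l}\ge\max\{p_{i,j},p_{j,l}\}$.

A2) Stochastic triangle inequality (STI). All items $i,j,l$ satisfy $\Delta_{i,l}\le\Delta_{i,j}+\Delta_{j,l}$.

Call $D(i,j)=\max\{p_{i,j}-1/2,\,0\}$ the \emph{advantage} of $i$ over $j$. It vanishes unless $i\succ j$, and
\begin{equation}\label{Eq:tri}
D(i,l)\le D(i,j)+D(j,l)\qquad\text{for all items } i,j,l.
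\end{equation}
Indeed, only the case $i\succ l$ needs checking. If $j$ lies between $i$ and $l$, then \eqref{Eq:tri} is STI. If not, then by SST one of the two terms on the right is already at least $D(i,l)$.

\begin{definition}[$(\epsilon,k)$-optimal subsets]
A subset $U$ of a set $S$ of items is $(\epsilon,k)$-optimal in $S$ if $|U|=k$ and, for all $i\in U$ and $j\in S-U$, we have $p_{i,j}\ge 1/2-\epsilon$, or equivalently $D(j,i)\le\epsilon$.
\end{definition}

\begin{problem}[PAC $k$-selection]
The input is $n$, $1\le k\le n/2$, and $\epsilon,\delta\in(0,1/2)$. On every instance satisfying SST and STI, the output must be an $(\epsilon,k)$-optimal subset of $[n]$ with probability at least $1-\delta$. The cost is the expected number of comparisons.
\end{problem}

\subsection{Main Contributions}

For the lower bound (Theorem~\ref{Thm:LB}), we give a direct argument that treats all $k$ at once. It has an explicit constant and covers a wider range of $\epsilon$ and $\delta$ than the original.

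For the upper bound (Theorem~\ref{Thm:UB}), we analyze a single recursion. It has no tournament, no pile of undecided items, and no intermediate $\log(n/\delta)$ bound. The step that is new, as far as we know, is Lemma~\ref{Lm:contenders}.

The only outside results used in the proofs are Hoeffding's inequality and the standard change-of-measure inequality \eqref{Eq:kl}. \citet{RLS20} also study exact selection, using their PAC algorithm as a subroutine. We do not revisit that part of their work.

\section{Related Works}

The closest work is \citet{RLS20}, whose upper bound has three layers. The first is a sequential test that places an item above, near, or below a pivot, analyzed in five cases. The second is a three-way version of Quick Select \citep{Hoare61}, shown by two inductions to be correct and to cost $O(n\epsilon^{-2}\log(n/\delta))$. The third is a tournament on groups of $2k$ items, analyzed by building a good surviving subset in $k$ stages and then chaining these subsets across rounds. Their lower bound, like that of \citet{RLS18}, simulates comparisons by bandit samples and then invokes \citet{MT04} and \citet{KTAS12}. We know of no later simplification of the theorem.

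Quick Select has been studied with inconsistent comparisons before. \citet{AM08} showed that random pivots remain efficient for non-transitive preferences. \citet{AFJOS18} analyzed them when close pairs are answered adversarially and all other pairs correctly; see also \citet{Trevisan23}. Two ideas that we use appear in these works: the running time does not depend on the answers being right, and two separated items can be related through their pivot. Shrinking $\epsilon$ and $\delta$ geometrically comes from Median Elimination \citep{EMM02}. Schedules of this kind are also used by \citet{KS10} for the best $k$ arms, by \citet{FOPS17} for $k=1$ under SST and STI, and by \citet{RLS20}.

When every gap is at least a known constant, \citet{FRPU94} proved that selection takes $\Theta(n\log(k/\delta))$ comparisons. Versions with few rounds or little memory were studied by \citet{BMP19} and \citet{AW20}, and \citet{GLX25} simplified proofs for the related threshold problem. These models exclude near ties, which a PAC algorithm must handle. Our lower bound uses the equal-noise instance of \citet{FRPU94}. Its counting idea, that one instance arises from $k$ others by promoting a single item, follows the bandit lower bound of \citet{KTAS12}. We combine it with the inequality of \citet{KCG16}.

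More recently, \citet{GR26} gave an algorithm for exact selection under latent utility models that is optimal as $\delta\to0$. That problem differs from the one considered here.

\section{PAC $k$-Selection}

This section states the two bounds and explains the ideas behind them. Complete proofs are in the supplementary material below.

\subsection{Lower Bound}

For a ranking $\sigma=(\sigma_1,\dots,\sigma_n)$ of $[n]$, let $I_\sigma$ be the instance with $p_{\sigma_a,\sigma_b}=1/2+2\epsilon$ for all $a<b$. All its gaps are equal, so it satisfies SST and STI. Its only $(\epsilon,k)$-optimal subset is $T(\sigma)=\{\sigma_1,\dots,\sigma_k\}$. The $I_\sigma$ are relabelings of one instance, and as usual the learner does not know the labeling.

Promoting an item into the top $k$ turns the old answer into a wrong one. Seen from the new ranking, any of the top $k$ items could have been the promoted one, so $k$ different wrong answers share the error probability $\delta$. The learner must therefore rule out a typical promotion at level $\delta/k$. This takes $\Omega(\epsilon^{-2}\log(k/\delta))$ comparisons of the item concerned.

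\begin{theorem}[Lower bound for PAC $k$-selection]\label{Thm:LB}
Let $\epsilon\in(0,1/8]$, $\delta\in(0,1/4]$, and $1\le k\le n/2$. Suppose that an algorithm returns an $(\epsilon,k)$-optimal subset with probability at least $1-\delta$ on every $I_\sigma$. Then on average over $\sigma$, and hence for some $\sigma$, its expected number of comparisons on $I_\sigma$ is at least
\[
\frac{n}{1024\,\epsilon^2}\log\frac{k}{\delta}.
\]
\end{theorem}

\subsection{Upper Bound and the Algorithm}

Algorithm~\ref{Alg:MQS}, Majority-Quick-Select (MQS), is Quick Select with each comparison replaced by a \emph{duel}. In a duel, two items are compared $m$ times, and the one with more wins \emph{beats} the other. The recursive call receives a smaller set and preserves the condition $0\le k\le|S|$, so MQS always stops and returns exactly $k$ items.

\begin{algorithm}[h]
\caption{Majority-Quick-Select$(S,k,\epsilon,\delta)$ (MQS)}\label{Alg:MQS}
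\begin{algorithmic}[1]
\STATE \textbf{if} $k=0$ \textbf{then return} $\emptyset$;
\STATE $m\gets$ the least odd integer that is at least $200\,\epsilon^{-2}\log(8k/\delta)$;
\STATE Draw a pivot $v$ uniformly from $S$, and let every other item of $S$ duel with $v$;
\STATE $W\gets$ the items that beat $v$; \quad $L\gets$ the items that $v$ beats;
\STATE \textbf{if} $|W|\ge k$ \textbf{then return} MQS$(W,\,k,\,0.9\epsilon,\,\delta/2)$;
\STATE \textbf{else return} $W\cup\{v\}\cup{}$MQS$(L,\,k-|W|-1,\,0.9\epsilon,\,\delta/2)$;
\end{algorithmic}
\end{algorithm}

Consider the duels in Line~3 of one call. A duel is an \emph{upset} if the loser has an advantage of more than $\epsilon/20$ over the winner. Since $m$ does not grow with $|S|$, there may be many upsets. Most of them are harmless, because an item is no longer needed once $k$ better items have beaten the pivot. Accordingly, we call $i\in S-\{v\}$ a \emph{contender} if fewer than $k$ items of $W$ are better than $i$. A random pivot leaves at most $4k$ contenders on average, whatever the size of $S$, and this count gives the following lemma.

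\begin{lemma}[No upsets among contenders]\label{Lm:contenders}
In a call of MQS with $1\le k\le |S|$, the probability that the duel of some contender is an upset is at most $\delta/2$.
\end{lemma}

\begin{theorem}[Theoretical Performance of MQS]\label{Thm:UB}
Assume SST and STI, and let $1\le k\le n$ and $\epsilon,\delta\in(0,1/2)$. The output of MQS$([n],k,\epsilon,\delta)$ is $(\epsilon,k)$-optimal in $[n]$ with probability at least $1-\delta$, and its expected number of comparisons is $O(n\epsilon^{-2}\log(k/\delta))$.
\end{theorem}

\textbf{Remark.} i) \citet{RLS20} state the lower bound for $\epsilon<1/128$ and $\delta<e^{-4}/4$, and the upper bound for $k\le n/2$. Theorems~\ref{Thm:LB} and~\ref{Thm:UB} contain both ranges. ii) The expectation in Theorem~\ref{Thm:UB} is over all runs, including those that fail. iii) The constants are not optimized, and we make no claim about empirical performance.

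\section{Conclusion}

This paper reproved the $\Theta(n\epsilon^{-2}\log(k/\delta))$ bound for PAC $k$-selection under SST and STI. In the lower bound, $\log k$ appears because $k$ wrong answers share one error probability. In the upper bound, it appears because a random pivot leaves $O(k)$ contenders on average.

\appendix
\section*{Supplementary Material}
\section{Proofs}

\subsection{Proof of Theorem~\ref{Thm:LB}}

Let $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Consider an algorithm that stops almost surely on two instances $p$ and $p'$ with entries in $(0,1)$. Let $N_{i,j}$ count its comparisons of the pair $\{i,j\}$, and let $\mathcal E$ be an event determined by its output. Then
\begin{equation}\label{Eq:kl}
\sum_{i<j}\E_p[N_{i,j}]\,\kl(p_{i,j},p'_{i,j})
\ \ge\ \kl\big(\Prob_p\{\mathcal E\},\Prob_{p'}\{\mathcal E\}\big)
\ \ge\ \Prob_p\{\mathcal E\}\log\frac1{\Prob_{p'}\{\mathcal E\}}-\log2 .
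\end{equation}
The first inequality is the chain rule for relative entropy followed by data processing. It is Lemma~1 of \citet{KCG16}, with one Bernoulli arm per pair. The second holds because binary entropy is at most $\log 2$.

\begin{proof}
Let $U$ be the output, $N$ the number of comparisons, and $N_i$ the number that involve item $i$. Write $\Prob_\sigma$ and $\E_\sigma$ for a run on $I_\sigma$. Let $\bar N$ be the average of $\E_\sigma[N]$ over $\sigma$, which we may assume to be finite.

\textbf{Step 1} promotes one item. Given $\sigma$ and positions $a\le k<b$, form $\sigma'$ by removing $\sigma_b$ and reinserting it at position $a$. The instances $I_\sigma$ and $I_{\sigma'}$ differ only on pairs containing $\sigma_b$. On each pair where they differ, the divergence is
\[
4\epsilon\log\frac{1+4\epsilon}{1-4\epsilon}\le\frac{32\epsilon^2}{1-4\epsilon}\le64\epsilon^2 .
\]
Since $\Prob_\sigma\{U=T(\sigma)\}\ge3/4$, inequality \eqref{Eq:kl} gives
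\begin{equation}\label{Eq:one}
64\epsilon^2\,\E_\sigma[N_{\sigma_b}]\ \ge\ \frac34\log\frac1{\Prob_{\sigma'}\{U=T(\sigma)\}}-\log 2 .
\end{equation}

\textbf{Step 2} averages \eqref{Eq:one} over independent uniform choices of $\sigma$, $a$, and $b$. As $\sum_iN_i=2N$, the average of $\E_\sigma[N_{\sigma_b}]$ is at most $2\bar N/(n-k)\le4\bar N/n$.

For each $(a,b)$ the map $\sigma\mapsto\sigma'$ is a bijection, so $\sigma'$ is independent of $(a,b)$. Moreover,
\[
T(\sigma)=\{\sigma'_1,\dots,\sigma'_{k+1}\}-\{\sigma'_a\}.
\]
For fixed $\sigma'$, the $k$ values of $a$ give $k$ distinct sets, each a wrong answer on $I_{\sigma'}$. Hence the average of $\Prob_{\sigma'}\{U=T(\sigma)\}$ is at most $\delta/k$. By the convexity of $y\mapsto\log(1/y)$, and since $k/\delta\ge4$,
\[
\frac{256\,\epsilon^2\bar N}{n}\ \ge\ \frac34\log\frac k\delta-\log2\ \ge\ \frac14\log\frac k\delta . \qedhere
\]
\end{proof}

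\subsection{Proof of Lemma~\ref{Lm:contenders}}

\begin{proof}
By the inequality of \citet{Hoeffding63}, an item with advantage at least $\gamma>0$ loses a duel with probability at most $e^{-2m\gamma^2}$. So the duel of any fixed pair is an upset with probability at most $e^{-m\epsilon^2/200}\le\delta/(8k)$.

Name the items of $S$ as $1,\dots,s$ from best to worst. Let $q_r$ be the probability that $r-1$ tosses of a fair coin show fewer than $k$ heads. Then $\sum_{r\ge1}q_r$ is the expected waiting time for the $k$-th head, which is $2k$.

Fix the pivot $v$ and an item $i\ne v$. The first $(i\land v)-1$ items are better than both. Each of them beats $v$ with probability at least $1/2$, because $m$ is odd, and their duels are independent of one another and of the duel of $i$. For $i$ to be a contender, fewer than $k$ of them must beat $v$. Thus the probability that $i$ is a contender and its duel is an upset is at most $q_{i\land v}\cdot\delta/(8k)$. Use $q_{i\land v}\le q_i+q_v$, sum over $i$, and average over $v$. The probability in the lemma is at most
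\[
\frac{\delta}{8k}\cdot\frac1s\sum_{v=1}^s\sum_{i=1}^s(q_i+q_v)\ \le\ \frac{\delta}{8k}\cdot4k\ =\ \frac\delta2 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:UB}}

\begin{proof}
\textbf{Proof of the correctness.} We show by induction on $|S|$, for all $0\le k\le|S|$ and all $\epsilon,\delta$, that the output $U$ of MQS$(S,k,\epsilon,\delta)$ is $(\epsilon,k)$-optimal in $S$ with probability at least $1-\delta$. The cases $k=0$ and $k=|S|$ are trivial. Otherwise, apply Lemma~\ref{Lm:contenders} to the duels, and the induction hypothesis to the recursive call, which uses fresh comparisons. With probability at least $1-\delta$, no contender's duel is an upset and the recursive call is correct with tolerance $0.9\epsilon$. Assume both.

Let $i\in U$, and let $j$ be the best item of $S-U$. By \eqref{Eq:tri}, no item of $S-U$ has a larger advantage over $i$ than $j$ has. So it suffices to show $D(j,i)\le\epsilon$, and we may assume $j\succ i$.

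If $i$ and $j$ are both in $W$ or both in $L$, then the recursive call separated them, and $D(j,i)\le0.9\epsilon$. Otherwise $i\in W\cup\{v\}$ and $j\in L\cup\{v\}$, because either $U\subseteq W$ or $U\supseteq W\cup\{v\}$. We then pass from $j$ to $i$ through the pivot.
\begin{itemize}
\item Every item of $S$ better than $j$ lies in $U-\{i\}$, so there are fewer than $k$ of them. Hence $j$ is the pivot or a contender in $L$, and $D(j,v)\le\epsilon/20$.
\item If $i$ is the pivot or a contender, put $w=i$. If not, the $k$ best items of $W$ are all better than $i$. They cannot all lie in $U-\{i\}$, so let $w$ be one of them outside $U$; the recursive call separated $w$ from $i$. In both cases $D(w,i)\le0.9\epsilon$. Also, $w$ is the pivot or a contender in $W$, so $D(v,w)\le\epsilon/20$.
\end{itemize}
By \eqref{Eq:tri}, $D(j,i)\le D(j,v)+D(v,w)+D(w,i)\le\epsilon$.

\medskip
\textbf{Proof of the sample complexity.} Consider a call on $s$ items with $k\ge1$. For the analysis, imagine that the duels of all pairs are decided before the pivot is drawn. This does not change the distribution of the run. Fix their outcomes, right or wrong. Let $A$ be the set of pivots that lead to Line~5, and $B$ the set of those that lead to Line~6.

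Count the ordered pairs $(v,u)$ such that pivot $v$ passes $u$ to the recursive call. Two items of $A$ contribute exactly one such pair, since exactly one of them beats the other. The same holds for two items of $B$. An item of $A$ and an item of $B$ contribute at most two. The count is therefore at most $\binom s2+|A||B|\le\frac34s^2$, so a uniform pivot passes on at most $\frac34s$ items in expectation.

It follows that the expected number of duels at depth $t=0,1,2,\dots$ is at most $(3/4)^tn$. The parameter $k$ never increases, so each of these duels uses at most $2+200\,(0.9^t\epsilon)^{-2}\log(2^{t+3}k/\delta)$ comparisons. Since $\frac34\cdot0.9^{-2}=\frac{25}{27}<1$ and $k/\delta\ge2$, the expected total is
\[
O\bigg(\frac n{\epsilon^2}\sum_{t\ge0}\Big(\frac{25}{27}\Big)^t\Big(t+\log\frac k\delta\Big)\bigg)=O\Big(\frac n{\epsilon^2}\log\frac k\delta\Big). \qedhere
\]
\end{proof}

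\end{document}
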